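# Self-Guided GFlowNet Training Maximizes Stopping Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) can realize one target distribution by many flows, and the backward policy decides which is learned. In the coupled strategy of Niu et al. (2024), the backward policy follows a guide. In two of their three application domains, this guide is the current forward policy with its stop action suppressed on a set of states. We determine where this feedback loop leads. The guide supplies the gradient of a concave functional, which under full suppression is the entropy of the stopping decisions. Tabular trust-region training converges to a maximizer from every positive initialization, with no relation required between the two step sizes. Sampled natural gradient training converges almost surely. The maximal stopping entropy is the Körner entropy of a comparability graph on the states. On hyper-grids, the normalized matching property decides whether a guide applied at all states eliminates trajectories. On all four hyper-grid benchmarks of Niu et al., their guide does eliminate trajectories.

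## 1 Introduction

A GFlowNet builds an object along a path in a Directed Acyclic Graph (DAG) and is trained to stop at each object with probability proportional to a reward (Bengio et al., 2021; 2023). The reward fixes where trajectories end. The routes are left to the backward policy.

Shen et al. (2023) proposed to choose these routes with a guide distribution. Niu et al. (2024) made this a coupled strategy, in which the forward policy descends a KL divergence to the backward policy while the backward policy descends a KL divergence to the guide. Their analysis treats the guide as given. Their hyper-grid and Bayesian network experiments, however, build it from the current forward policy by nearly removing the stop action at selected states (their Appendices E.2 and E.4). We call this a *self-guide*.

The self-guide is meant to discourage early stopping. Yet all correct samplers stop at each state with the same total probability, so its lasting effect must be something else. It is also unclear whether training settles, because every forward update moves the guide. We therefore ask: **what does a GFlowNet learn when it guides itself?** Our answer has three parts.

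- We identify a concave functional that the self-guide ascends. We prove that both policies converge to a common maximizer, with exact or sampled updates. For constant exact steps, we identify that maximizer and bound the sampling error summed over the entire infinite run.
- We show that, under full suppression, the optimal value is a graph entropy in the sense of Körner (1973). The limiting guide covers the target optimally among all walks.
- We characterize when hyper-grid trajectories are eliminated, and compute their exact exponential decay rates.

## 2 Preliminaries

### 2.1 GFlowNets

Let $\mathcal S$ be the states of a finite DAG, all reachable from $s^0$. As in the two tasks above, every state has a reward $R(s)>0$ and a stop action leading to $s^f\notin\mathcal S$. The target is $p=R/Z^*$, where $Z^*=\sum_sR(s)$.

A trajectory $\tau=(s_0,\dots,s_k)$ starts at $s^0$, *passes* $s_0,\dots,s_{k-1}$, and stops at $x=s_k$. It has at most $T$ states. For a law $U$ on trajectories, let $U^\top$ be the law of $x$. Let $F_U(s)$ and $C_U(s)$ be the probabilities of visiting and of passing $s$, and put $y_U=C_U/F_U$.

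We call $U$ *exact* if $U^\top=p$, in which case $F_U=C_U+p$. The exact laws, Markovian or not, form a polytope $\mathcal E$. A law is *positive* if it charges every trajectory.

Policies are tabular. We identify a forward policy $\pi_F$ with its trajectory law $P$, and a backward policy $\pi_B$ with the exact law $Q(\tau)=p(x)\prod_t\pi_B(s_{t-1}|s_t)$.

### 2.2 Self-Guided Training

Fix $\epsilon\ge0$ and any set $L$ of states that have children in $\mathcal S$. The hyper-grid experiments use $\epsilon=10^{-5}$ and the states of lowest reward. Define the *bonus*

$$g_U(s)=-\mathbb I[s\in L]\log(y_U(s)+\epsilon),\qquad g_U(\tau)=\sum_{t<k}g_U(s_t).$$

The guide walk of Niu et al. moves by $P_f(s'|s)=\pi_F(s'|s)e^{g_P(s)}$ and stops with the remaining probability. Their guide $G[P]$ is the exact law with $G[P](\tau|x)\propto\prod_tP_f(s_t|s_{t-1})$. Thus

$$\log\frac{G[P](\tau)}{P(\tau)}=g_P(\tau)+\text{a function of }x.\tag{1}$$

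Up to additive constants, the forward objective is $J_F=\mathrm{KL}(P\|Q)$. The backward objective is $J_B^G=\mathbb E_{x\sim P^\top}\mathrm{KL}(Q(\cdot|x)\|G[P](\cdot|x))$. We study two ways of descending them, both from positive $P_0,Q_0$.

**Trust-region updates.** Each policy minimizes its objective plus a multiple of its KL divergence to the previous iterate. With $G_n=G[P_n]$ and step sizes $\alpha_n,\beta_n\in[0,1]$, the minimizers are

$$P_n\propto P_{n-1}^{1-\alpha_n}Q_{n-1}^{\alpha_n},\qquad Q_n(\cdot|x)\propto Q_{n-1}(\cdot|x)^{1-\beta_n}G_n(\cdot|x)^{\beta_n}.\tag{2}$$

These laws factor over edges, so they are again policies. The forward iterates need not be exact.

**Sampled natural gradient updates.** A forward move costs $\log[\pi_F(s'|s)/\pi_B(s|s')]$, stopping costs $\log[\pi_F(s^f|x)/R(x)]$, and a backward move costs $\log[\pi_B(s|s')/P_f(s'|s)]$. Let $A_F$ and $A_B$ be the resulting advantages. For softmax policies, natural gradient steps take the form (Kakade, 2001; Agarwal et al., 2021)

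$$\pi_F^{n+1}\propto\pi_F^n\,e^{-\alpha\gamma_n\widehat A_F},\qquad\pi_B^{n+1}\propto\pi_B^n\,e^{-\beta\gamma_n\widehat A_B},\tag{3}$$

normalized at each state. We assume that, given the past, each estimate is unbiased for the current advantage up to an additive function of the state. We also assume $|\widehat A_F|,|\widehat A_B|\le B(P_n,Q_n)$ for some function $B\ge1$ that is continuous on positive pairs. It may blow up at the boundary.

One forward and one backward trajectory suffice. On each sampled edge, divide the sampled cost-to-go by the probability of using that edge, and put zero elsewhere. This is the REINFORCE gradient preconditioned by the exact Fisher matrix.

## 3 Stopping Entropy for Self-Guided Training

We first exhibit the functional behind the guide. We then prove convergence and describe the limit.

### 3.1 The Guide as a Gradient

For $U\in\mathcal E$, define

$$\Phi_\epsilon(U)=\sum_{s\in L}\varphi_s(C_U(s)),\qquad\varphi_s(C)=-\int_0^C\log\Big(\frac{t}{t+p(s)}+\epsilon\Big)dt.$$

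Let $\Phi^\star$ be its maximum and $\mathcal O$ its set of maximizers. For $\epsilon=0$, integration gives

$$\Phi_0(U)=-\sum_{s\in L}\big[C_U(s)\log y_U(s)+p(s)\log(1-y_U(s))\big].\tag{4}$$

This is the *stopping entropy*: the expected total entropy of the stop-or-continue decisions made in $L$. Its term at $s$ lies within $p(s)$ of $p(s)\log(F_U(s)/p(s))$. It therefore rewards sending flow through $L$ and spreading it out.

**Proposition 3.1.** *The functional $\Phi_\epsilon$ is concave, with $\partial\Phi_\epsilon/\partial U(\tau)=g_U(\tau)$. Moreover:*

1. *$\mathcal O$ is a polytope. Its members share the values $C^\star,y^\star$ on $L$ and a finite bonus $g^\star$.*
2. *An exact $U$ with finite bonus lies in $\mathcal O$ if and only if every trajectory in its support maximizes $g_U$ among trajectories with the same endpoint.*
3. *At a positive pair of softmax policies, both policy gradients vanish if and only if $P=Q\in\mathcal O$.*

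See Appendix A.1. Write $m(x)$ for the maximum of $g^\star(\tau)$ over trajectories ending at $x$, and call the maximizers *tight*.

The next inequality drives the analysis. It holds even when $P$ has the wrong terminal law.

**Proposition 3.2.** *For every positive forward policy $P$ and every $U\in\mathcal E$,*

$$\mathrm{KL}(U\|P)-\mathrm{KL}(U\|G[P])\ \ge\ \Phi_\epsilon(U)-\Phi_\epsilon(G[P]).$$

*The left side takes the same value $\Delta(P)\ge0$ for all $U\in\mathcal O$.*

Appendix A.2 has the proof.

### 3.2 Performance Analysis

**Theorem 3.3.** *If $\sum\alpha_n=\sum\beta_n=\infty$, the iterates $P_n$ and $Q_n$ of (2) converge to the same Markovian law $P_\infty\in\mathcal O$. Its support contains that of every member of $\mathcal O$.*

This is proved in Appendix B.1. The step sizes may be chosen adaptively. They need not be small, and either policy may be the faster one.

Such stability is not automatic for a guide that depends on the policy. Take the $2\times2$ grid with constant reward, $\epsilon=0$ and unit steps, and let $L$ contain all states but the top corner. Let $t$ be the backward probability of one parent of that corner, and $u=\log\frac t{1-t}$. If the bonus is tripled, the update becomes $u\mapsto-2u+3\log\frac{1+t}{2-t}$. This oscillates without bound once $|u|>3\log2$.

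For constant steps $\alpha,\beta\in(0,1]$, put

$$W_n(U)=\frac{1-\alpha}{\alpha}\mathrm{KL}(U\|P_n)+\frac1\beta\mathrm{KL}(U\|Q_n),\qquad e_n=\max_x\log\frac{P_n^\top(x)}{p(x)}\ge0.$$

**Theorem 3.4.** *Run (2) with constant steps.*

1. *$P_\infty$ is the unique minimizer of $W_0$ on $\mathcal O$.*
2. *The total error satisfies*
$$\sum_{n\ge1}\Big[D_{TV}(P_n^\top,p)+\Phi^\star-\Phi_\epsilon(G_n)\Big]\le W_0(P_\infty)+\frac{1-\alpha}{\alpha}e_0.$$
3. *For every trajectory $\tau$ ending at $x$,*
$$\lim_{n\to\infty}\frac{\log P_n(\tau)}n=-\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}\,\big(m(x)-g^\star(\tau)\big).$$
*If some tight $\tau$ has $P_\infty(\tau)=0$, then $\sum_nD_{TV}(P_n,P_\infty)=\infty$.*

See Appendix B.2. For uniform initial policies with at most $A$ choices per state, the bound in part 2 is at most

$$\Big(\frac1\alpha+\frac1\beta\Big)T\log A+\frac1\alpha\log\frac1{\min p}.$$

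It involves no coverage or smoothness constant, and it does not depend on $\epsilon$.

**Theorem 3.5.** *Let $\alpha,\beta>0$, and let $\eta_n>0$ be deterministic with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Run (3) with $\gamma_n=\eta_n/B(P_n,Q_n)$. Then the conclusion of Theorem 3.3 holds almost surely.*

The proof, in Appendix B.3, needs no projection and no assumption of bounded logits. Section 4 shows that logits can indeed diverge.

### 3.3 Graph-Entropy Formulation of the Limit

For a graph $\Gamma$ on $\mathcal S$, let $VP(\Gamma)$ be the convex hull of the indicators of its independent sets. Körner's entropy, in the form given by Csiszár et al. (1990), is

$$H(\Gamma,p)=\min_{w\in VP(\Gamma)}-\sum_xp(x)\log w(x).$$

Write $s\lhd x$ if $s\in L$ and $x$ is a proper descendant of $s$. This is a strict partial order. Let $\Gamma$ be its comparability graph and $\bar\Gamma$ the complement.

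For $\epsilon=0$, the guide walk never stops in $L$. We say that a walk *offers* its endpoint and the states of $L$ that it passes. Let $K$ be the set offered by the guide walk of $P_\infty$, and let $c(x)=\Pr(x\in K)$. Define

$$I_x=\big(y^\star(x)e^{-m(x)},\,e^{-m(x)}\big]\ \text{ for }x\in L,\qquad I_x=\big(0,\,e^{-m(x)}\big]\ \text{ for }x\notin L.$$

**Theorem 3.6.** *Let $P_\infty$ be any limit in Theorem 3.3 or 3.5. If $\epsilon=0$, then:*

1. *$\Phi_0(P_\infty)=H(\Gamma,p)$ and $-\sum_xp(x)\log c(x)=H(\bar\Gamma,p)$.*
2. *The intervals $(I_x)_{x\in K}$ partition $(0,1]$ almost surely. For an independent uniform $\xi\in(0,1]$, the state of $K$ whose interval contains $\xi$ has law $p$.*
3. *If any other walk, Markovian or not, offers $x$ with probability $c'(x)$, then $\sum_xp(x)c'(x)/c(x)\le1$.*

*If $\epsilon>0$, then $0\le H(\Gamma,p)-\Phi_0(P_\infty)\le\epsilon\,\big(T+\log(1+T/\epsilon)\big)$.*

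Appendix C contains the proof. By part 2, training separates the route from the decision to stop, using intervals that depend on neither the route nor the initialization. By part 3, no other walk can offer states $t$ times as often on a set of target mass above $1/t$. On the $256\times256$ grid with $\epsilon=10^{-5}$, the last bound is below $0.0053$ nats.

### 3.4 Related Work

**GFlowNet training.** Niu et al. (2024) prove stationarity guarantees for each objective separately. Gritsaev et al. (2025) prove convergence of the averaged forward law, assuming that the backward policies converge and the average forward regret vanishes. Hu et al. (2026) bound loss and terminal error under function approximation. For a separately trained backward policy, they require its updates to decay. Brunswic (2026) proves global convergence with a frozen backward policy. Our setting is tabular, but convergence of the moving backward policy is a conclusion, and its limit is identified.

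**Flow selection.** Mohammadpour et al. (2024) select the flow of maximal trajectory entropy, and Morozov et al. (2026) study flows of minimal length. Those criteria are imposed by design. To our knowledge, the criterion implicit in the self-guide has not been identified before.

**Graph entropy.** When $L$ contains all states with children and $p$ is uniform, $H(\Gamma,p)$ is the poset entropy used for sorting by Kahn and Kim (1995). The duality in Appendix C is due to Csiszár et al. (1990). Interval descriptions of the optimum go back to Kahn and Kim and to Cardinal et al. (2010). Part 3 of Theorem 3.6 is the log-optimality inequality of Bell and Cover (1980). The closest algorithm is the Blahut–Arimoto-type iteration of Harangi et al. (2022), which alternates exact minimizations over distributions on independent sets. What we add is that coupled GFlowNet training reaches this optimum, with partial or sampled updates of edge probabilities.

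**Mirror descent.** The functional $\Phi_\epsilon$ has the form of the traffic potential of Beckmann et al. (1956). Once it is identified, the case $\alpha_n\equiv1$ of (2) is mirror ascent under relative smoothness (Bauschke et al., 2017; Lu et al., 2018). We borrow their curvature comparison, the monotonicity method of Csiszár and Tusnády (1984), and the conservation argument for implicit bias (Gunasekar et al., 2018). For $\alpha_n<1$, the bonus is evaluated at a lagging iterate outside $\mathcal E$, which those results do not cover.

## 4 Hyper-grid Modeling

On a hyper-grid, each move increases one coordinate by one. Let $\mathcal S_k$ be the level with coordinate sum $k$, and $p_k=p(\cdot|\mathcal S_k)$.

The reward has the *normalized matching property* if every pair $p_k,p_{k+1}$ has a coupling supported on edges. This is the weighted LYM property of Sperner theory (Kleitman, 1974). We call it *strict* if the couplings can be chosen to charge every edge.

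**Theorem 4.1.** *Let $L$ contain all states but the top corner, let $\epsilon\ge0$, and run (2) with constant steps.*

1. *$P_\infty$ is positive if and only if normalized matching holds strictly.*
2. *Some trajectory probability decays exponentially if and only if normalized matching fails.*
3. *In the remaining case, $\sum_nD_{TV}(P_n,P_\infty)=\infty$, although $\sum_nD_{TV}(P_n^\top,p)<\infty$.*

See Appendix D.1. In two dimensions, the edges between consecutive levels form a path, so each coupling is unique if it exists. Two examples with constant reward follow.

- On the $N\times N$ grid, moving from $(i,j)$ to $(i+1,j)$ with probability $\frac{i+1}{i+j+2}$ couples the uniform laws when $i+j\le N-2$. Reflection gives the remaining couplings. Hence, from every positive initialization, the moves learned below the antidiagonal are those of **Pólya's urn**.
- On the $2\times3$ grid, the coupling of the two middle levels omits the edge $(0,1)\to(1,1)$. So part 3 occurs with only six states.

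The benchmarks of Niu et al. have shapes $N^D=256^2,128^2,64^3,32^4$. Their *modes* are the $2^D$ corner boxes in which every coordinate is below $N/4$ or at least $3N/4$. The reward is at most $2.51$ on the modes and equals $0.01$ on their complement, which is $L$.

**Proposition 4.2.** *On each of these benchmarks with $\epsilon=10^{-5}$, some trajectory is not tight. Consequently, tabular self-guided training has no positive stationary pair, and (2) with constant steps eliminates some trajectories exponentially fast.*

*If instead $\epsilon<\min_Lp$, then no trajectory of $P_\infty$ moves out of a mode, except the mode containing $s^0$.*

This is proved in Appendix D.2. Under such strong suppression, the learned routes avoid intermediate modes and cross the low-reward region.

## 5 Conclusion, Limitations and Future Work

Suppressing the stop action in the guide defines a flow-selection principle. Coupled training converges under it, and with full suppression its limit attains a Körner entropy.

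Our convergence theorems concern tabular policies with trust-region or natural gradient steps. The experiments of Niu et al. use neural networks, Adam and a learned critic, and we do not claim to explain their measured speed-up. Theorem 3.5 gives no rate, and the replay-buffer guide of their sequence tasks is not covered. Convergence under Euclidean policy gradients remains open, although Proposition 3.1 identifies its positive stationary points.

## Appendix A. The Guide as a Gradient

### A.1 Proof of Proposition 3.1

Each $\varphi_s$ is continuous on $[0,\infty)$. Writing $p$ for $p(s)$, we have, for $C>0$,

$$\varphi_s'(C)=-\log\Big(\frac C{C+p}+\epsilon\Big),\qquad-\varphi_s''(C)=\frac{p}{(C+p)\big(C+\epsilon(C+p)\big)}>0.\tag{5}$$

Since $C_U$ is linear in $U$, concavity and the gradient formula follow.

**Part 1.** Strict concavity of each $\varphi_s$ forces all maximizers to share $C^\star$ on $L$. So $\mathcal O=\{U\in\mathcal E:C_U=C^\star\text{ on }L\}$ is a polytope.

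The bonus could be infinite only if $\epsilon=0$ and $C^\star(s)=0$ for some $s\in L$. In that case $\varphi_s'(0+)=\infty$. Mixing in a small amount of a positive exact law would then increase $\Phi_0$, which is impossible.

**Part 2.** The polytope $\mathcal E$ is a product of simplices, one per endpoint. The stated condition is the first-order optimality condition on this product.

**Part 3.** Transitions are deterministic, so advantages telescope along any trajectory. With $G=G[P]$,

$$\sum_tA_F=\log\frac{P(\tau)}{Q(\tau)}-\mathrm{KL}(P\|Q),\qquad\sum_tA_B=\log\frac{Q(\tau)}{G(\tau)}-\mathrm{KL}\big(Q(\cdot|x)\|G(\cdot|x)\big).\tag{6}$$

The gradient in the logit of an edge is its advantage times the probability of using it. If both gradients vanish at a positive pair, all advantages vanish, and (6) gives $P=Q=G$. Conversely, if $P=Q=G$, each policy minimizes its objective.

By (1), $P=G[P]$ holds if and only if $P$ is exact and $g_P(\tau)$ depends only on $x$. For positive $P$, part 2 says that this is equivalent to $P\in\mathcal O$. ∎

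### A.2 Proof of Proposition 3.2

Let $G=G[P]$. Since $U$ and $G$ have the same terminal law, (1) gives

$$\mathrm{KL}(U\|P)-\mathrm{KL}(U\|G)=\mathbb E_U\log\frac GP=\mathrm{KL}(G\|P)+\sum_{s\in L}g_P(s)\big(C_U(s)-C_G(s)\big).\tag{7}$$

The right side is constant on $\mathcal O$.

For $s\in L$, put $\bar C_s=p(s)y_P(s)/(1-y_P(s))$, so that $\varphi_s'(\bar C_s)=g_P(s)$. The gap between $\varphi_s$ and its tangent at $\bar C_s$ is

$$E_s(C)=\int_{\bar C_s}^C(C-t)\big(-\varphi_s''(t)\big)dt\ge0.$$

Therefore

$$\Phi_\epsilon(U)-\Phi_\epsilon(G)\le\sum_{s\in L}g_P(s)\big(C_U(s)-C_G(s)\big)+\sum_{s\in L}E_s(C_G(s)).\tag{8}$$

By (5), $E_s$ is largest when $\epsilon=0$. In that case the tangent is $-C\log y_P(s)-p(s)\log(1-y_P(s))$. Comparing with (4), and writing $\mathrm{kl}$ for the binary divergence, we get

$$E_s(C_G(s))\le F_G(s)\,\mathrm{kl}\big(y_G(s)\|y_P(s)\big).$$

Both $G$ and $P$ are Markovian, so the chain rule gives $\mathrm{KL}(G\|P)=\sum_sF_G(s)\mathrm{KL}(G(\cdot|s)\|P(\cdot|s))$, where the conditionals are over forward actions. Merging all actions other than stopping can only decrease each divergence. Hence $\sum_{s\in L}E_s(C_G(s))\le\mathrm{KL}(G\|P)$, and (7) and (8) prove the claim. ∎

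## Appendix B. Performance Analysis

On a finite set, $V_k\to U$ if and only if $\mathrm{KL}(U\|V_k)\to0$.

**Lemma B.1.** *If $\Delta(P_k)\to0$ and $\mathrm{KL}(Q_k\|G[P_k])\to0$, then along a subsequence $P_k$ and $Q_k$ converge to the same $U\in\mathcal O$.*

*Proof.* Pass to a subsequence with $G[P_k]\to U\in\mathcal E$. Proposition 3.2 and continuity give $U\in\mathcal O$. Then $\mathrm{KL}(U\|P_k)=\mathrm{KL}(U\|G[P_k])+\Delta(P_k)\to0$. Pinsker's inequality gives $Q_k\to U$. ∎

### B.1 Proof of Theorem 3.3

For $U\in\mathcal O$, define the nonnegative quantities

$$a_n=\mathrm{KL}(U\|P_n)+e_n,\qquad b_n=\mathrm{KL}(U\|Q_n),\qquad d_n=e_n+\Delta(P_n)+\mathrm{KL}(Q_n\|G_n).$$

The last does not depend on $U$.

**Forward step.** Let $z$ be the normalizing constant of $P_n$ in (2). Then

$$\mathrm{KL}(U\|P_n)=(1-\alpha_n)\mathrm{KL}(U\|P_{n-1})+\alpha_nb_{n-1}+\log z.$$

Hölder's inequality over the trajectories ending at $x$ gives $zP_n^\top(x)\le P_{n-1}^\top(x)^{1-\alpha_n}p(x)^{\alpha_n}$. Thus $e_n\le(1-\alpha_n)e_{n-1}-\log z$. Adding,

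$$a_n\le(1-\alpha_n)a_{n-1}+\alpha_nb_{n-1}.\tag{9}$$

**Backward step.** Let $z(x)$ normalize $Q_n(\cdot|x)$. For every exact $V$,

$$\mathrm{KL}(V\|Q_n)=(1-\beta_n)\mathrm{KL}(V\|Q_{n-1})+\beta_n\mathrm{KL}(V\|G_n)+\mathbb E_p\log z(x).$$

Taking $V=Q_n$ shows that $\mathbb E_p\log z(x)\le-\beta_n\mathrm{KL}(Q_n\|G_n)$. Now take $V=U$ and use $\mathrm{KL}(U\|G_n)=a_n-e_n-\Delta(P_n)$ to obtain

$$b_n\le(1-\beta_n)b_{n-1}+\beta_n(a_n-d_n).\tag{10}$$

**Convergence.** By (9) and (10), $\max(a_n,b_n)$ is nonincreasing for every $U\in\mathcal O$. Since both step-size series diverge, unrolling the two inequalities gives

$$\limsup a_n\le\limsup b_n\le\limsup a_n-\liminf d_n.$$

Hence $\liminf d_n=0$. By Lemma B.1, along a subsequence both policies tend to some $P_\infty\in\mathcal O$. For $U=P_\infty$, the quantity $\max(a_n,b_n)$ tends to zero along this subsequence, and so along the whole sequence.

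The limit visits every state, so the transition probabilities converge and $P_\infty$ is Markovian. Finally, $\mathrm{KL}(U\|Q_n)$ is bounded for each $U\in\mathcal O$, so $P_\infty$ charges the support of $U$. ∎

### B.2 Proof of Theorem 3.4

**Part 1.** Put $\Lambda_n=\frac{1-\alpha}\alpha\log P_n+\frac1\beta\log Q_n$. Take logarithms in (2), divide by $\alpha$ and $\beta$ respectively, and add. By (1),

$$\Lambda_n(\tau)-\Lambda_{n-1}(\tau)=g_{P_n}(\tau)+\text{a function of }x.\tag{11}$$

The right side has the same mean under all members of $\mathcal O$. So for $U\in\mathcal O$,

$$W_0(U)-W_0(P_\infty)=W_n(U)-W_n(P_\infty)\ge-W_n(P_\infty)\to0.$$

The minimizer is unique because $W_0$ is strictly convex.

**Part 2.** Divide (9) by $\alpha$ and (10) by $\beta$, and add:

$$d_n+\tfrac{1-\alpha}\alpha a_n+\tfrac1\beta b_n\le\tfrac{1-\alpha}\alpha a_{n-1}+\tfrac1\beta b_{n-1}.$$

Sum over $n$ with $U=P_\infty$. The claim follows from $D_{TV}(P_n^\top,p)\le1-\exp(-e_n)\le e_n$ and $\Phi^\star-\Phi_\epsilon(G_n)\le\Delta(P_n)$.

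**Part 3.** Choose $\tau'$ ending at $x$ with $P_\infty(\tau')>0$. It is tight. Set

$$u_n=\log\frac{P_n(\tau)}{P_n(\tau')},\qquad v_n=\log\frac{Q_n(\tau)}{Q_n(\tau')},\qquad h_n=g_{P_n}(\tau)-g_{P_n}(\tau').$$

Then $h_n\to g^\star(\tau)-m(x)$. From (2),

$$v_n-u_n=(1-\alpha)(1-\beta)(v_{n-1}-u_{n-1})+\beta h_n,$$

so $v_n-u_n$ is bounded. By (11), $\frac{1-\alpha}\alpha u_n+\frac1\beta v_n$ has increments $h_n$. Since $\log P_n(\tau')$ is bounded,

$$\log P_n(\tau)=\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}\sum_{k\le n}h_k+O(1).$$

This gives the rate. If $\tau$ is tight and $P_\infty(\tau)=0$, it also gives $\sum|h_k|=\infty$. The map $U\mapsto g_U$ is smooth near $P_\infty$, so in this case $|h_k|=O(D_{TV}(P_k,P_\infty))$. ∎

### B.3 Proof of Theorem 3.5

Write $\mathbb E_n$ for expectation given the past. Center each estimate by subtracting its mean under the current policy at the same state. This leaves (3) unchanged, and the centered estimate $\widetilde A$ satisfies $\mathbb E_n\widetilde A=A$.

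**The steps are not summable.** Let $\omega_n$ collect all logits, updated with the centered estimates. Then

$$\omega_{n+1}=\omega_n-\gamma_nf(\omega_n)+\zeta_n,\qquad f=(\alpha A_F,\beta A_B),$$

where the $\zeta_n$ are martingale differences of size $O(\eta_n)$. Their partial sums are almost surely bounded.

Each cost is $O(1+\|\omega\|)$, because $\pi_F/(1+\epsilon)\le P_f\le1$ on moves. Hence $\|f(\omega)\|=O(1+\|\omega\|)$. On the event $\sum\gamma_n<\infty$, the discrete Grönwall inequality bounds $\omega_n$. Then $B(P_n,Q_n)$ is bounded, which contradicts $\sum\eta_n=\infty$. So $\sum\gamma_n=\infty$ almost surely.

**Drift.** Since $|\gamma_n\widehat A_F|\le\eta_n$, Hoeffding's lemma gives, for each action,

$$\log(\pi_F^n/\pi_F^{n+1})\le\alpha\gamma_n\widetilde A_F+\alpha^2\eta_n^2/2.$$

The backward policy satisfies the same bound with $\beta$. Sum along a trajectory, average under $U\in\mathcal O$, and use (6). For $V_n(U)=\frac1\alpha\mathrm{KL}(U\|P_n)+\frac1\beta\mathrm{KL}(U\|Q_n)$, the terms $\pm\mathrm{KL}(U\|Q_n)$ in the drift cancel, leaving

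$$\mathbb E_nV_{n+1}(U)\le V_n(U)-\gamma_n\big[\Delta(P_n)+\mathrm{KL}(P_n\|Q_n)+\mathrm{KL}(Q_n\|G_n)\big]+\tfrac T2(\alpha+\beta)\eta_n^2.$$

**Convergence.** We use the theorem of Robbins and Siegmund (1971): if $V_n,D_n\ge0$ are adapted and $\mathbb E_nV_{n+1}\le V_n-D_n+\delta_n$ with $\delta_n\ge0$ summable, then almost surely $V_n$ has a finite limit and $\sum D_n<\infty$.

Apply it at the finitely many vertices of $\mathcal O$. The function $V_n(U)$ is affine in $U$ up to a term independent of $n$. So, almost surely, it converges for all $U\in\mathcal O$ at once.

Since $\sum\gamma_n=\infty$, the bracket tends to zero along a subsequence. Lemma B.1 yields $P_\infty\in\mathcal O$ with $\liminf V_n(P_\infty)=0$, and hence $V_n(P_\infty)\to0$. The Markov and support claims follow as in B.1. ∎

## Appendix C. Proof of Theorem 3.6

Let $\epsilon=0$, so that $g^\star\ge0$. Put $y=y_{P_\infty}$, which is less than $1$ everywhere, and let $w(x)$ be the length of $I_x$.

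The guide walk begins with a given path $\tau$ to $x$ with probability $P_\infty(\tau)e^{g^\star(\tau)}/(1-y(x))$. Only tight paths contribute, so the walk visits $x$ with probability $p(x)e^{m(x)}/(1-y(x))$. A visited state is offered surely if it lies in $L$, and with probability $1-y(x)$ otherwise. In both cases

$$c(x)\,w(x)=p(x).\tag{12}$$

**Part 2.** Let $z_1,\dots,z_r$ be the offered states in order. All prefixes of the walk are tight, so $m(z_1)=0$ and $m(z_{j+1})=m(z_j)-\log y^\star(z_j)$. The intervals therefore abut, descending from $1$. The last reaches $0$ because $z_r\notin L$. By (12), the state selected by $\xi$ has law $p$.

**Parts 1 and 3.** If $s\lhd x$, extend a tight path ending at $s$ on to $x$. This shows $m(x)\ge m(s)-\log y^\star(s)$, so $I_s$ and $I_x$ are disjoint. Thus $\{x:\xi\in I_x\}$ is always independent in $\Gamma$, and $w\in VP(\Gamma)$.

The set offered by any walk is a clique of $\Gamma$, so $c$ and $c'$ lie in $VP(\bar\Gamma)$. A clique and an independent set share at most one vertex. By (12), for all $w'\in VP(\Gamma)$ and $c'\in VP(\bar\Gamma)$,

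$$\sum_xp\,\frac{w'}w=\langle c,w'\rangle\le1,\qquad\sum_xp\,\frac{c'}c=\langle c',w\rangle\le1.$$

This proves part 3. By Jensen's inequality, $w$ attains $H(\Gamma,p)$ and $c$ attains $H(\bar\Gamma,p)$. Tightness gives $\sum_xp(x)m(x)=-\sum_LC^\star\log y^\star$. Hence, by (4),

$$-\sum_xp\log w=\sum_xp\,m-\sum_Lp\log(1-y^\star)=\Phi_0(P_\infty).$$

**Positive $\epsilon$.** For an exact $U$, the contribution of $s\in L$ to $\Phi_0-\Phi_\epsilon$ is nonnegative. With $C=C_U(s)$ and $p=p(s)$, it equals

$$\int_0^C\log\Big(1+\epsilon+\frac{\epsilon p}t\Big)dt\le\epsilon C+\int_0^C\log\Big(1+\frac{\epsilon p}t\Big)dt\le\epsilon(C+p)+\epsilon p\log\Big(1+\frac C{\epsilon p}\Big).$$

Sum this bound over all states, using $\sum_s(C+p)\le T$ and Jensen's inequality. We get $0\le\Phi_0-\Phi_\epsilon\le\delta$ on $\mathcal E$, where $\delta=\epsilon(T+\log(1+T/\epsilon))$. Therefore

$$H(\Gamma,p)=\max\Phi_0\ge\Phi_0(P_\infty)\ge\Phi_\epsilon(P_\infty)=\max\Phi_\epsilon\ge H(\Gamma,p)-\delta.\qquad∎$$

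## Appendix D. Hyper-grid Modeling

**Lemma D.1.** *On a hyper-grid, all trajectories are tight if and only if $g^\star$ is constant on each level.*

*Proof.* A trajectory passes one state on each level below its endpoint, which proves sufficiency.

For necessity, let $\mathbf e_i$ be the coordinate vectors. Two states $z+\mathbf e_i$ and $z+\mathbf e_j$ lie on two trajectories to $z+\mathbf e_i+\mathbf e_j$ that differ nowhere else. If both trajectories are tight, the two states have equal bonuses. Such pairs connect each level. ∎

### D.1 Proof of Theorem 4.1

Suppose all trajectories are tight. Then $y^\star$ is constant on levels, so $C_{P_\infty}$ and $F_{P_\infty}$ are proportional to $p$ on each level. The edge flows of $P_\infty$ from $\mathcal S_k$ to $\mathcal S_{k+1}$ have these two functions as marginals. After normalization, they couple $p_k$ and $p_{k+1}$. If $P_\infty$ is positive, then all trajectories are tight and these couplings charge every edge.

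Conversely, given couplings, form the Markov chain with marginals $p_k$ that they define. Stop it at an independent time with law $k\mapsto p(\mathcal S_k)$. The resulting law $U$ is exact, and its bonus is finite and constant on levels. By Proposition 3.1, $U\in\mathcal O$, so all trajectories are tight. If the couplings charge every edge, then $U$ is positive, and so is $P_\infty$ by Theorem 3.3.

This proves part 1 and shows that normalized matching is equivalent to tightness of all trajectories. Parts 2 and 3 now follow from parts 2 and 3 of Theorem 3.4. ∎

### D.2 Proof of Proposition 4.2

Let $\epsilon=10^{-5}$, and suppose all trajectories are tight. Level $N-1$ contains the state $(N-1,0,\dots,0)\notin L$. By Lemma D.1, $g^\star$ vanishes on this level.

Each state of $L$ on the level then has stop probability $\epsilon$, so it is visited with probability $p(s)/\epsilon=1000/Z^*$. A trajectory visits a level at most once. If the level has $\ell$ states in $L$, it follows that $1000\,\ell\le Z^*$. But $Z^*\le N^D(0.01+2.5\cdot2^{-D})$, and counting gives:

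| Grid | $\ell$ | Upper bound on $Z^*$ |
|---|---|---|
| $256^2$ | $128$ | $41{,}616$ |
| $128^2$ | $64$ | $10{,}404$ |
| $64^3$ | $\binom{65}2-3\binom{17}2=1672$ | $84{,}542$ |
| $32^4$ | $\binom{34}3-4\binom{10}3=5504$ | $174{,}326$ |

Every row contradicts $1000\,\ell\le Z^*$. So some trajectory is not tight, and $\mathcal O$ has no positive member. Proposition 3.1 and Theorem 3.4 give the stated consequences.

Now let $\epsilon<\min_Lp$. Since $y^\star(s)\le1-p(s)$, we have $g^\star>0$ on $L$. Suppose a trajectory enters a mode from a state $u$ and later leaves it for a state $v$. Then $u_i=3N/4-1$ and $v_j=N/4$ for some $i\ne j$.

Reroute from $u$ to $v$ by first raising coordinate $j$ to $v_j$, and then raising the others. Throughout, coordinate $i$ or coordinate $j$ lies in $[N/4,3N/4)$, so the new segment stays in $L$. Its interior has positive bonus, whereas the old interior had none. The original trajectory is therefore not tight, and $P_\infty$ gives it probability zero. ∎
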